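# A Half-Plane Proof of the Convergence Theorem for Accelerated Overrelaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hadjidimos determined all real parameters for which the Accelerated Overrelaxation (AOR) method converges when the matrix is consistently ordered, has no zero on its diagonal, and has real Jacobi eigenvalues. We give a short, self-contained proof of this theorem. After a change of variables, convergence means that three numbers with sum $4/\omega^2$ have the same sign, and the parameter intervals can be read off. The same variables shorten the proofs of his theorems on irreducible weakly diagonally dominant matrices and on L-matrices.

## 1. Introduction

The AOR method of Hadjidimos [1] contains the Jacobi, Gauss-Seidel and Successive Overrelaxation (SOR) methods, whose theory is found in Varga [2] and Young [3]. We take the main theorem of [1] to be Theorem 2 of its Section 5, which gives the exact convergence region for consistently ordered matrices with nonzero diagonal entries and real Jacobi eigenvalues. This region was also studied by Missirlis and Evans [4], following earlier work of Sisler. Other convergence results for the method appear in [5], [6] and [7].

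We prove the main theorem in full, including the ranges $\omega<0$ and $\omega\ge2$, without using any result about SOR. The proof consists of Section 2 and of Section 5 up to Theorem 2. Sections 3 and 4, which it does not need, prove the other two convergence theorems of [1].

The tools are classical. A Cayley transform of the iteration matrix occurs in the proof of the Ostrowski-Reich theorem in [8], and a reduction to the Routh-Hurwitz test is used for the Jacobi and Gauss-Seidel methods in [9]. The scaling argument in Section 5 is that of Young and Varga [2], [3]. Our contribution is to transform the two parameters along with the eigenvalue, which removes nearly all of the work with inequalities.

## 2. Derivation of the Half-Plane Criterion

Let $A$ be a square matrix whose diagonal part $D$ is nonsingular. Write
$$D^{-1}A=I-B,\qquad B=L+U,$$
with $L$ strictly lower and $U$ strictly upper triangular. For real $r$ and real $\omega\ne0$, the AOR method, or $M_{r,\omega}$-method, has the iteration matrix
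$$L_{r,\omega}=(I-rL)^{-1}[(1-\omega)I+(\omega-r)L+\omega U].$$
Convergence means that the spectral radius $\rho(L_{r,\omega})$ is less than one. The Jacobi matrix is $L_{0,1}=B$.

By the definition,
$$(I-rL)(\lambda I-L_{r,\omega})=(\lambda-1)(I-rL)+\omega(I-B).\tag{2.1}$$
In particular, $1$ is an eigenvalue of $L_{r,\omega}$ exactly when $I-B$ is singular. For $\lambda\neq1$ we use the variables $w\ne1$, $t$ and $u$ given by
$$\lambda=\frac{w+1}{w-1},\qquad t=\frac2\omega-1,\qquad u=\frac{2r}{\omega}-1.\tag{2.2}$$
Since $\lambda-1=2/(w-1)$, the right side of (2.1) is $\omega/(w-1)$ times
$$P(w)=(w+t)I-(w+u)L-(w-1)U.$$
Moreover, $|\lambda|\ge1$ is equivalent to $\operatorname{Re}w\ge0$. At the omitted point $w=1$, the matrix $P(1)=(2/\omega)(I-rL)$ is nonsingular. This proves the following.

**CRITERION.** *The $M_{r,\omega}$-method converges if and only if $I-B$ is nonsingular and $P(w)$ is nonsingular for all $w$ with $\operatorname{Re}w\ge0$.*

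## 3. Irreducible Matrices with Weak Diagonal Dominance

Moduli of vectors and matrices, and inequalities between them, are taken entrywise.

**LEMMA 1.** *Let $0<\omega\le1$ and $0\le r\le1$. If the $M_{r,\omega}$-method does not converge, then $y\le|B|y$ for some nonzero vector $y\ge0$.*

*Proof.* By the Criterion, some $x\neq0$ satisfies $x=Bx$, or $P(w)x=0$ with $\operatorname{Re}w\ge0$. The hypotheses give $t\ge1$ and $|u|\le t$. In the second case, therefore, $w+t\ne0$, and neither $|w+u|$ nor $|w-1|$ exceeds $|w+t|$. In both cases $|x|\le(|L|+|U|)|x|=|B||x|$. ∎

Weak diagonal dominance means that $|a_{ii}|\ge\sum_{j\ne i}|a_{ij}|$ for all $i$, with strict inequality for at least one $i$. An irreducible matrix with this property has no zero row, and hence no zero diagonal entry.

**THEOREM** [1, Section 3]. *Let $A$ be irreducible and weakly diagonally dominant. Then $\rho(L_{r,\omega})<1$ whenever $0\le r\le1$ and $0<\omega\le1$.*

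*Proof.* We use the standard maximum principle. If the conclusion fails, take $y$ from Lemma 1, scaled so that $\max_i y_i=1$. Whenever $y_i=1$,
$$1\le\sum_j|b_{ij}|y_j\le\sum_j|b_{ij}|\le1.$$
So row $i$ of $|B|$ has sum one, and $y_j=1$ for all $j$ with $b_{ij}\ne0$. By irreducibility this spreads to every index, which contradicts the existence of a strictly dominant row. ∎

## 4. L-Matrices

An L-matrix has positive diagonal and nonpositive off-diagonal entries, so that $L,U\ge0$. The next theorem is stated in [1, Section 4] for $r\le\omega$. The larger range is also known, and the second half of the proof is the usual argument for weak regular splittings; see [2], [7].

**THEOREM.** *Let $A$ be an L-matrix, and fix $0\le r\le1$ and $0<\omega\le1$. Then $\rho(L_{r,\omega})<1$ if and only if $\rho(B)<1$.*

*Proof.* If $\rho(B)<1$, then $0\le y\le By$ implies $y\le B^ny\to0$, so $y=0$. Lemma 1 gives convergence.

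Conversely, $(I-rL)^{-1}=\sum_{n\ge0}(rL)^n\ge0$, and hence
$$L_{r,\omega}=(1-\omega)I+\omega(I-rL)^{-1}[(1-r)L+U]\ge0.$$
If $\rho(L_{r,\omega})<1$, then (2.1) with $\lambda=1$ gives
$$(I-B)^{-1}=\omega\sum_{n\ge0}L_{r,\omega}^n(I-rL)^{-1}\ge0.$$
Now $Bx=\mu x$ with $|\mu|\ge1$ implies $(I-B)|x|\le0$, so $|x|\le0$ and $x=0$. Thus $\rho(B)<1$. ∎

## 5. Consistently Ordered Matrices

Throughout this section $A$ has nonzero diagonal entries and is consistently ordered in the sense of [1]: the characteristic polynomial of $\gamma L+\gamma^{-1}U$ is the same for all $\gamma\ne0$. We denote the eigenvalues of $B$ by $\mu_i$, and put $\underline\mu=\min_i|\mu_i|$ and $\bar\mu=\max_i|\mu_i|$.

**LEMMA 2.** *For complex $f,g,h$, the matrix $hI-fL-gU$ is singular if and only if $h^2=fg\mu_i^2$ for some $i$.*

*Proof.* If $fg=0$, the matrix is triangular with diagonal entries $h$, and the claim is clear. Otherwise, for either square root $k$ of $fg$, the matrix
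$$fL+gU=k\left(\frac fkL+\frac kfU\right)$$
has the eigenvalues $k\mu_i$. The equation $h^2=fg\mu_i^2$ says precisely that $h=k\mu_i$ for one of the two choices of $k$. ∎

**THEOREM 1.** *If all $\mu_i$ are real, the $M_{r,\omega}$-method converges if and only if every $z=\mu_i^2$ satisfies*
$$1-z>0,\qquad 2t+(1-u)z>0,\qquad t^2+uz>0.\tag{5.1}$$
*The three left sides always have sum $4/\omega^2$.*

*Proof.* The left sides are, in order, the coefficients of $w^2$, $w$ and $1$ in
$$q_z(w)=(w+t)^2-z(w+u)(w-1),$$
so their sum is $q_z(1)=4/\omega^2$.

By Lemma 2, $P(w)$ is singular exactly at the zeros of the polynomials $q_z$, and $I-B$ is singular exactly when some $z$ equals $1$. By the Criterion, convergence therefore means that each $q_z$ has degree two and has both roots in $\operatorname{Re}w<0$.

The roots of a real quadratic are real or conjugate. Hence they both lie in $\operatorname{Re}w<0$ if and only if their sum is negative and their product is positive, that is, if and only if the three coefficients are nonzero and of one sign. Since the coefficients have a positive sum, this sign must be positive. ∎

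To obtain the main theorem we solve (5.1) for $r$. For $z>0$ put
$$\alpha(z)=\frac\omega2\left(1-\frac{t^2}z\right)=\frac\omega2-\frac{(2-\omega)^2}{2\omega z},\qquad
\beta(z)=\omega\left(1+\frac tz\right)=\omega+\frac{2-\omega}z.$$
These are the functions $\alpha$ and $\beta$ of [1].

**THEOREM 2** [1, Section 5, Theorem 2]. *Let $A$ be consistently ordered, with nonzero diagonal entries and real Jacobi eigenvalues. The $M_{r,\omega}$-method converges if and only if the Jacobi method converges, that is, $\bar\mu<1$, and one row of the following table applies.*

| Case | Range of $\omega$ | Range of $r$ |
|---|---|---|
| $\underline\mu>0$ | $-2/(1-\underline\mu^2)^{1/2}<\omega<0$ | $\beta(\underline\mu^2)<r<\alpha(\bar\mu^2)$ |
| $\underline\mu>0$ | $0<\omega\le2$ | $\alpha(\bar\mu^2)<r<\beta(\bar\mu^2)$ |
| $\underline\mu>0$ | $2\le\omega<2/(1-\underline\mu^2)^{1/2}$ | $\alpha(\bar\mu^2)<r<\beta(\underline\mu^2)$ |
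| $\underline\mu=0$ | $0<\omega<2$ | $\alpha(\bar\mu^2)<r<\beta(\bar\mu^2)$ |

*If $\bar\mu=0$, the last row is read as placing no restriction on $r$.*

*Proof.* The first inequality of (5.1), taken for all $z$, says that $\bar\mu<1$. For $z=0$, the other two say that $t>0$, that is, $0<\omega<2$. For $z>0$ they say that
$$-\frac{t^2}z<u<1+\frac{2t}z.\tag{5.2}$$
The lower bound is largest at $z=\bar\mu^2$. The upper bound is smallest at $z=\bar\mu^2$ if $t\ge0$ (that is, $0<\omega\le2$), and at $z=\underline\mu^2$ if $t\le0$ (that is, $\omega<0$ or $\omega\ge2$, which requires $\underline\mu>0$).

The map $u\mapsto r=\omega(1+u)/2$ sends the two bounds in (5.2) to $\alpha(z)$ and $\beta(z)$, and reverses inequalities when $\omega<0$. This gives the table, except for the restriction $|\omega|<2/(1-\underline\mu^2)^{1/2}$. That restriction already follows from (5.1), because $1-\underline\mu^2$ is one of three positive numbers with sum $4/\omega^2$. ∎

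*Note.* The second row agrees with Table 2 in the proof in [1]. In our copy of [1], the statement of the theorem has $\beta(\underline\mu^2)$ in that row. The example below shows that this must be a misprint.

The remaining two theorems of [1] follow quickly. Lemma 2, applied to (2.1), shows that $\lambda$ is an eigenvalue of $L_{r,\omega}$ if and only if
$$(\lambda-1+\omega)^2=\omega\mu_i^2[r(\lambda-1)+\omega]$$
for some $i$. This is Theorem 1 of [1, Section 5]. The other is the following.

**THEOREM 3** [1, Section 5, Theorem 3]. *Suppose that all $\mu_i^2$ equal one number $z\in(0,1)$, and let $\delta$ be either square root of $1-z$. Then $\rho(L_{r,\omega})=0$ for $r=2/(1+\delta)$ and $\omega=1/\delta$.*

*Proof.* Here $t=2\delta-1$ and $uz=(3\delta-1)(1-\delta)$. The first and last coefficients of $q_z$ therefore equal $\delta^2$. All three have sum $4\delta^2$, so $q_z(w)=\delta^2(w+1)^2$. The only root, $w=-1$, corresponds to $\lambda=0$, and $\lambda=1$ is not an eigenvalue because $z\ne1$. ∎

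**Numerical Example.** The matrix
$$A=\begin{bmatrix}1&-1\\-1/4&1\end{bmatrix}\oplus\begin{bmatrix}1&-1\\-1/2&1\end{bmatrix}$$
is consistently ordered, with $\underline\mu^2=1/4$ and $\bar\mu^2=1/2$. For $\omega=1$, condition (5.2) gives $-2<u<5$, or $-1/2<r<3=\beta(\bar\mu^2)$. The endpoint $\beta(\underline\mu^2)=5$ would admit $r=4$. But the second block of $L_{4,1}$ is
$$\begin{bmatrix}0&1\\-3/2&2\end{bmatrix},$$
whose determinant is $3/2$, so this method diverges.

## 6. Final Remarks

The proof of the main theorem in [1] quotes three lemmas from [3]: the symmetry of the Jacobi spectrum, the eigenvalue relation for SOR, and a unit-disc test for quadratics. It passes from SOR to AOR by extrapolation, treating $r=0$ separately. It then derives four inequalities, eliminates one, and tabulates the monotonicity of $\alpha$ and $\beta$ on three ranges of $\omega$.

Here Lemma 2 replaces the two spectral lemmas, the extrapolation and the case $r=0$. The root test reduces to the signs of a sum and a product. The single value $q_z(1)=4/\omega^2$ gives both the sign of the coefficients and the bound on $\omega$. Finally, the extremal values of $z$ are visible in (5.2), so no derivatives are needed.

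This step-by-step comparison is with [1] only. We know of no simpler proof elsewhere, but have not examined the full texts of [4]–[6]. The convergence results themselves are not new.

## References

1. A. HADJIDIMOS, "Accelerated overrelaxation method," *Math. Comp.*, v. 32, 1978, pp. 149–157.
2. R. S. VARGA, *Matrix Iterative Analysis*, Prentice-Hall, Englewood Cliffs, N. J., 1962.
3. D. M. YOUNG, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.
4. N. M. MISSIRLIS & D. J. EVANS, "The extrapolated successive overrelaxation (ESOR) method for consistently ordered matrices," *Internat. J. Math. Math. Sci.*, v. 7, 1984, pp. 361–370.
5. G. AVDELAS, A. HADJIDIMOS & A. YEYIOS, "Some theoretical and computational results concerning the accelerated overrelaxation (AOR) method," *Anal. Numér. Théor. Approx.*, v. 9, 1980, pp. 5–10.
6. M. M. MARTINS, "Note on irreducible diagonally dominant matrices and the convergence of the AOR iterative method," *Math. Comp.*, v. 37, 1981, pp. 101–103.
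7. Y. SONG, "On preconditioned AOR method for solving linear systems," arXiv:2002.00690, 2020.
8. J. STOER & R. BULIRSCH, *Introduction to Numerical Analysis*, Springer-Verlag, New York, 1980, Chapter 8.
9. P. KHRAPOV & N. VOLKOV, "Comparative analysis of Jacobi and Gauss-Seidel iterative methods," arXiv:2307.09809, 2023.
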